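# Independence and Decomposability when the Abelian Group varies: sums, weighted means and the cross-ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function can split as a sum across one pair of variables and as a product across another. The usual theory of conditional independence does not address this, because it fixes one Abelian group in advance. We let every independence statement have its own group, namely addition after an arbitrary continuous, strictly monotone change of scale. Our functions are continuous and real-valued, are defined on finite products of connected, locally connected spaces, and are nowhere locally constant in any variable. No smoothness is assumed.

We prove that, on each connected component of the graph of independent pairs, such a function is of one of three kinds after rescaling: a sum over cliques, possibly with logarithms of further clique sums attached to modules of the graph; a weighted mean whose signed weights are clique sums; or a cross-ratio. If the dependence graph is prime, all the groups coincide and the Hammersley-Clifford factorization follows. We also solve the implication problem for saturated statements about these functions. It is decidable in polynomial time, but has no complete system of rules with boundedly many premises.

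## 1 Introduction

Graphical models are useful because independence statements can be traded for a formula. For positive probability distributions the formula is a product over cliques [Besag '74], and for utility functions it is a sum over cliques [Bacchus and Grove '95]. [Silvescu and Honavar '05] showed that these are one theorem about functions with values in an Abelian group. Following [Geiger and Pearl '93], they also showed that four axioms are complete for the resulting independence relation.

Their starting point is more general: the operator that recombines two subproblems may depend on the decomposition. They then assume that one operator serves throughout. What happens without this assumption? Already $x_1(x_2+x_3)$ needs two operators. Moreover, a utility, a fitness or a risk seldom comes with a preferred scale. What can be asserted is that an interaction disappears on *some* scale [Loftus '78], and different pairs of variables may need different scales.

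In this paper we answer the question for real functions and for operators that are continuous rescalings of addition. The functions are assumed *regular*: continuous on a product of connected, locally connected spaces, and nowhere locally constant in any variable. Join two variables when they are independent on some scale, and color the edge with that scale. We prove the following.

- If two different colors meet at a variable, then a third independence is forced, and the two scales are related by one of three elementary functions (Theorem 2).
- On every connected component of the colored graph, the function is a sum (with possible logarithmic parts), a weighted mean or a cross-ratio (Theorem 3). This is the main result. For prime dependence graphs it turns the assumption of a single group into a conclusion. For dependence graphs with no induced four-cycle it gives all the functions explicitly.
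- Implication between saturated statements is decided by a closure operation on sets of variables (Theorem 4). No rules with boundedly many premises capture it (Theorem 5).

The closest earlier results concern decompositions whose parts share no variables. They include additive representation [Debreu '60], the utility tree [Gorman '68], the distributive models of [Krantz et al. '71], the additive or multiplicative alternative of [Keeney and Raiffa '76], and the factorization of quasigroups [Zaslavsky '12]. For overlapping parts, [Qin and Rommeswinkel '17] axiomatize representations such as $f(x,z)+g(y,z)$ on one scale. Our analytic step is a variant of a functional equation solved in [Lundberg '77]. To our knowledge, the classification and the solution of the implication problem are new.

Section 2 recalls the theory for a fixed group. Section 3 contains the definitions and theorems, Section 4 some particular cases, and Section 5 a discussion. The proofs are in the Appendix.

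## 2 Decomposition with a fixed and with a varying operator

**Notation.** Let $V$ be a finite set of variables with domains $\mathcal X_\alpha$, and let $\mathcal X=\prod_{\alpha\in V}\mathcal X_\alpha$. Every statement $I(A,B|C)$ is *saturated*: $A,B,C$ partition $V$. A function $g:\mathcal X\to\mathbb R$ is *additive across* $(A,B)$ if $g=g_1(x_A,x_C)+g_2(x_B,x_C)$. For singletons we say that $g$ is additive across the pair $\alpha\beta$.

We use the following case of Theorems 1 and 4 of [Silvescu and Honavar '05]; see also [Bacchus and Grove '95].

**Theorem 0 (fixed group):** *A function $g:\mathcal X\to\mathbb R$ is additive across $(A,B)$ iff it is additive across every pair in $A\times B$. It is additive across every non-adjacent pair of a graph on $V$ iff it is a sum of functions of the maximal cliques of that graph.* ■

The summands can be taken to be alternating sums of restrictions of $g$. They are therefore continuous when $g$ is.

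In the general notion of Silvescu and Honavar, $f=f_1(x_A,x_C)\oplus f_2(x_B,x_C)$, where $\oplus$ may depend on $(A,B,C)$ but not on $x_C$. A continuous, cancellative and associative operation on a real interval has the form $\varphi^{-1}(\varphi(s)+\varphi(t))$ with $\varphi$ continuous and strictly monotone [Aczél '66]. For such an operation, the decomposition makes $\varphi\circ f$ additive across $(A,B)$. We take this property as our definition.

## 3 Independence & Decomposition on unknown scales

We define scales (3.1) and the independence relation (3.2), and record its basic properties (3.3). We then describe how two scales can meet (3.4), and state the factorization theorem (3.5) and the completeness theorem (3.6).

### 3.1 Scales

**Definition (regular function):** Let every $\mathcal X_\alpha$ be a nonempty, connected and locally connected topological space. A *line* is a subset of $\mathcal X$ obtained by fixing all the variables but one. A function $f:\mathcal X\to\mathbb R$ is *regular* if it is continuous and is not constant on any nonempty open subset of a line. Its range $J=f(\mathcal X)$ is then a nondegenerate interval. ■

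Continuous functions on a box that are strictly monotone in each variable are regular. So are analytic functions on an open box that are constant on no line.

**Definition (scale):** A *scale* is a continuous, strictly monotone map $\varphi:J\to\mathbb R$. We write $\varphi\sim\psi$ if $\psi=a\varphi+b$ with $a\neq0$. A *color* is an equivalence class of scales, and we denote it by any of its members.

- $\psi$ is an *exponential* of $\varphi$ if $\psi\sim e^{k\varphi}$ for some $k\ne0$.
- $\varphi$ and $\psi$ are *crossed* if $\varphi\sim\log|z|$ and $\psi\sim\log|z-1|$ for some scale $z$ that omits the values $0$ and $1$. ■

### 3.2 Independence on some scale

**Definition (Conditional Independence on some scale):** We write $I_f(A,B|C)$ if there is a scale $\varphi$ such that $\varphi\circ f$ is additive across $(A,B)$. We call $\varphi$ a scale for the statement. ■

**Examples.** Each function is taken on a box on which it is regular and the scales named are finite.

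*Product:* $f=x_1(x_2+x_3)$. The pair $23$ has the scale $f$. The pairs $12$ and $13$ have the scale $\log|f|$.

*Weighted mean:* $f=\sum p_ix_i/\sum x_i$, with distinct constants $p_i$. Here
$$\frac{f-p_i}{f-p_j}=\frac{\sum_k(p_k-p_i)x_k}{\sum_k(p_k-p_j)x_k}.$$
The numerator omits $x_i$ and the denominator omits $x_j$. So every pair is independent, each on a different scale.

*Cross-ratio:* let
$$f=\mathrm{cr}(x_1,x_2,x_3,x_4)=\frac{(x_1-x_3)(x_2-x_4)}{(x_1-x_4)(x_2-x_3)},\qquad\text{so that}\qquad 1-f=\frac{(x_1-x_2)(x_4-x_3)}{(x_1-x_4)(x_2-x_3)}.$$
The pairs $12,34$ have the scale $\log|f|$. The pairs $13,24$ have the scale $\log|f-1|$. The pairs $14,23$ have the scale $\log|f/(f-1)|$.

### 3.3 Properties of $I_f(\cdot,\cdot|\cdot)$

**Theorem 1 (independence properties):** *Let $f$ be regular.*

1. *$I_f$ satisfies Trivial Independence, Symmetry and Weak Union.*
2. *Any two scales for the same pair of variables are equivalent.*
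3. *For nonempty $A$ and $B$, $I_f(A,B|C)$ holds iff all the pairs in $A\times B$ are independent, with equivalent scales.*

**Proof.** See Appendix (6.1). ■

The fourth axiom of the fixed-group theory, Intersection, fails. In the product example $I_f(2,1|3)$ and $I_f(2,3|1)$ hold, but $I_f(2,\{1,3\}|\emptyset)$ does not.

### 3.4 Markovian properties: the colored graph

**Graph notions.** The *independence graph* $\mathcal H_f$ has an edge $\alpha\beta$ whenever $I_f(\alpha,\beta|V\setminus\{\alpha,\beta\})$ holds. By Theorem 1, each edge has exactly one color. The *dependence graph* $\mathcal G_f$ is the complement of $\mathcal H_f$. Below, *edge* and *joined* refer to $\mathcal H_f$, while *clique* and *adjacent* refer to $\mathcal G_f$.

We write $\mathcal N(B)$ for the set of vertices outside $B$ that are adjacent to some vertex of $B$. A set $B$ is a *module* if each vertex outside $B$ is adjacent to all of $B$ or to none of it. A graph is *prime* if its only nonempty modules are $V$ and the singletons.

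For disjoint $B$ and $Z$, a *clique sum on $B$ with parameters $Z$* is a function $\sum_C g_C(x_C,x_Z)$. Here $C$ runs over the maximal cliques of the subgraph induced on $B$, and the $g_C$ are continuous. By Theorem 0, a continuous function of $x_{B\cup Z}$ has this form iff it is additive across every edge inside $B$.

**Theorem 2 (triangle rule):** *Let $f$ be regular, and let the edges $\alpha\beta$ and $\beta\gamma$ have different colors $\varphi$ and $\psi$. Then $\alpha\gamma$ is an edge, and exactly one of the following holds.*

1. *$\psi$ is an exponential of $\varphi$, and $\alpha\gamma$ has color $\varphi$.*
2. *$\varphi$ is an exponential of $\psi$, and $\alpha\gamma$ has color $\psi$.*
3. *$\varphi$ and $\psi$ are crossed, and $\alpha\gamma$ has color $\log|z/(z-1)|$, for any $z$ as in the definition of crossed scales.*

**Proof.** See Appendix (6.2) and (6.3). ■

### 3.5 The factorization theorem

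**Theorem 3 (factorization):** *Let $f$ be regular. Let $W$ be the vertex set of a connected component of $\mathcal H_f$ with $|W|\ge2$, and let $Z=V\setminus W$. Then one of the following holds.*

***(S) Sum.*** *There are a scale $\varphi$, disjoint modules $B_1,\dots,B_m\subsetneq W$ with $m\geq0$, each containing an edge, and constants $k_i\ne0$. The edges inside $B_i$ have color $e^{k_i\varphi}$, and all other edges in $W$ have color $\varphi$. The function $\varphi\circ f$ is a clique sum on $W$ with parameters $Z$, for the graph obtained from $\mathcal G_f$ by making each $B_i$ complete. Moreover, for each $i$,*
$$\varphi\circ f=\frac1{k_i}\log g_i+h_i,$$
*where $g_i$ is a positive clique sum on $B_i$ with parameters $\mathcal N(B_i)$, and $h_i$ does not involve $x_{B_i}$.*

***(M) Weighted mean.*** *There are a partition $B_1,\dots,B_m$ of $W$ with $m\ge3$, distinct real numbers $p_1,\dots,p_m$, and a scale $z$ omitting them, such that*
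$$z\circ f=\frac{p_1g_1+\dots+p_mg_m}{g_1+\dots+g_m}.$$
*Each $g_i$ is a clique sum on $B_i$ with parameters $Z$, not necessarily positive, and the denominator never vanishes. All pairs between $B_i$ and $B_j$ are edges, of color $\log|(z-p_i)/(z-p_j)|$. The edges inside $B_i$ have color $1/(z-p_i)$.*

***(X) Cross-ratio.*** *There are a partition $B_1,\dots,B_4$ of $W$ into cliques, and a scale $z$ omitting $0$ and $1$, such that*
$$z\circ f=\mathrm{cr}(g_1,g_2,g_3,g_4).$$
*Each $g_i$ is a continuous function of $x_{B_i\cup Z}$ with values in the projective line. All pairs between different blocks are edges, colored as in the cross-ratio example.*

*Conversely, the formulas of each case imply the independences listed in that case, on the listed scales.*

**Proof.** See Appendix (6.4). ■

When $\mathcal H_f$ is connected, $Z$ is empty and the theorem covers all the independences of $f$ at once. The fixed-group theory is case (S) with $m=0$.

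**Corollary 1 (one group is forced):** *Let $f$ be regular, and suppose that every module of $\mathcal G_f$ other than $V$ is a clique. This holds in particular if $\mathcal G_f$ is prime. Then a single scale $\varphi$ serves for all the independences of $f$, and*
$$\varphi\circ f=\sum_{C\in MaxCliques(\mathcal G_f)}f_C(x_C).$$

The hypothesis holds for every connected triangle-free graph in which no two vertices have the same neighbors. Examples are paths on at least four vertices and cycles on at least five.

In case (S) the formulas describe the same function, so in general they constrain one another. These constraints disappear for a class of graphs that includes all chordal graphs.

**Corollary 2 (explicit form):** *Let $f$ be regular, and suppose that $\mathcal G_f$ is not complete and has no induced four-cycle. Then only one component of $\mathcal H_f$ has edges, and case (S) takes the form*
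$$\varphi\circ f=g_0+\sum_{i=1}^m\frac1{k_i}\log g_i,$$
*where $g_0$ is a clique sum on $V\setminus\bigcup B_i$. Every choice of such a $g_0$, and of positive clique sums $g_i$ on $B_i$ with parameters $\mathcal N(B_i)$, has the independences listed in (S).*

**Proof.** For both corollaries, see Appendix (6.5). ■

### 3.6 Completeness

Let $\Sigma$ be a set of statements over $V$. We say that $\Sigma$ *implies* $\sigma$ if every regular function that satisfies $\Sigma$ also satisfies $\sigma$.

**Definition (hull):** A statement $I(A,B|C)$ *covers* the unordered pairs with one member in $A$ and the other in $B$. A set $T\subseteq V$ is *closed* if $A\cup B\subseteq T$ for every statement $I(A,B|C)\in\Sigma$ such that $T$ meets both $A$ and $B$. Intersections of closed sets are closed. The *hull* of a pair is the smallest closed set that contains it. ■

**Theorem 4 (completeness):** *Let $A$ and $B$ be nonempty. Then $\Sigma$ implies $I(A,B|C)$ iff every pair in $A\times B$ is covered by a member of $\Sigma$ and all these pairs have the same hull. In particular, implication is decidable in polynomial time.*

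**Theorem 5 (no bounded axiomatization):** *For every $k$ there is a finite $V$ on which no system of sound rules with at most $k$ premises is complete.*

**Proof.** For both theorems, see Appendix (6.6). ■

Theorem 5 is an analogue of the theorem of [Studený '92], and like his it uses a long cycle of statements. Here the phenomenon already occurs for saturated statements.

## 4 Particular Cases

**Probability Theory.** Let $p$ be a regular positive density. Ordinary conditional independence is the color $\log p$. Splitting as a mixture is the color $p$, and the zeros of the inverse scale matrix of a multivariate $t$ density give a color $p^k$ with $k<0$. Suppose $\mathcal G_p$ is prime. By Corollary 1, if one pair is conditionally independent in the ordinary sense, then so is every pair that is independent on any scale.

**Risk and link functions.** Let $r(x)\in(0,1)$ be a regular risk function. Suppose that $\alpha,\beta$ do not interact on the scale $\log r$, and that $\beta,\gamma$ do not interact on the scale $\log(1-r)$. By Theorem 2, $\alpha,\gamma$ then do not interact on the logit scale. So these three standard links form exactly the third case of the triangle rule.

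**Value and fitness functions.** Whether a given interaction can be removed by rescaling depends only on the ordering that a regular $f$ induces. If the irremovable interactions form a prime graph, Corollary 1 gives one rescaling that removes all the others simultaneously. An expected payoff under softmax choice, $\sum p_ie^{x_i}/\sum e^{x_i}$, shows the opposite behavior. On a box where it omits the distinct values $p_i$, each interaction is removable, but no two are removable together.

**Vector values.** The restriction to real values matters. Give each variable two coordinates $(x_\alpha,y_\alpha)$, and put
$$f=\Big(\sum x_\alpha,\ \sum y_\alpha+\sum_{\alpha<\beta} c_{\alpha\beta}x_\alpha x_\beta\Big),\qquad \varphi_c(s,t)=(s,\,t-cs^2/2).$$
Then $\varphi_c\circ f$ is additive across $\alpha\beta$ iff $c=c_{\alpha\beta}$. These group structures on $\mathbb R^2$ can therefore be assigned to the pairs arbitrarily.

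## 5 Conclusion and Discussion

We have allowed each independence of a regular real function its own Abelian group. Within a connected family of independences, different groups can be combined in only three ways: through the distributive law, in a weighted mean, or in the cross-ratio. For prime dependence graphs none of these is available, and the single group of [Silvescu and Honavar '05] is forced. In general their Intersection axiom must be replaced by the hull criterion.

Two questions remain open. The first concerns two independent pairs that are the diagonals of an induced four-cycle of $\mathcal G_f$. For example, $(x_1+x_2+x_3)(x_1-x_2+x_4)$ is additive across $12$ and multiplicative across $34$. We have not classified such functions. This is why Theorem 3 treats one component at a time, and why Corollary 2 excludes four-cycles. The second question is what happens for operators that are not associative.

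## 6 Appendix - Proofs

Throughout, $f$ is regular. We write $u,v,w$ for values of the variables $\alpha,\beta,\gamma$, and we omit variables that are held fixed.

### 6.1 Proof of Theorem 1 (independence properties)

**Lemma 1.** *For every $\beta\in V$ and every interior point $t$ of $J$, there is a line in direction $\beta$ on which $f$ takes values on both sides of $t$.*

**Proof.** Otherwise each such line satisfies $f\le t$ throughout or $f\ge t$ throughout. No line satisfies both, since $f$ is not constant on it. The two conditions then split the connected space $\prod_{\alpha\ne\beta}\mathcal X_\alpha$ into two nonempty closed sets, which is impossible. ■

Part 1 of Theorem 1 is immediate from the definition. Part 3 follows from Theorem 0 and part 2.

For part 2, let $\varphi,\psi$ be scales for $\alpha\beta$. Replace $f$ by $\varphi\circ f$, and put $\theta=\psi\circ\varphi^{-1}$. Given an interior point $t$ of the range, choose a line $f(u_0,\cdot)$ as in Lemma 1, and let $L$ be its range.

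We have $f(u,v)=f(u_0,v)+a(u)$, where the range of $a$ is a nondegenerate interval containing $0$. Since $\theta\circ f$ is also additive across $\alpha\beta$, the difference $\theta(s+a)-\theta(s)$ does not depend on $s\in L$. Hence $\theta(s+a)+\theta(s-a)=2\theta(s)$ for all $s$ near $t$ and all small $a$. So the continuous function $\theta$ is affine near every interior point of its domain, and therefore affine. ■

### 6.2 Two scales at one variable

**Lemma 2.** *Let $\varphi$ be a scale for $\alpha\beta$ and $\psi$ a scale for $\beta\gamma$, with $\alpha\ne\gamma$. On the interior of $J$, $\psi$ is an analytic function of $\varphi$ with nonzero derivative, and*
$$\frac{d\psi}{d\varphi}=P(\psi),\qquad\text{where } P''=kP'\text{ for some constant }k.$$

Equation (1) below is a variant of the equation of [Lundberg '77], and the functions that solve it are of the kinds he found. Reaching differentiability through convexity is a known method for such equations; see [Aczél, Maksa and Páles '99]. We give a direct proof, because our $a(u,w)$ need not be a function of $a(u,w_0)$.

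**Proof.** We may assume that $\varphi$ is the identity and that $\theta=\psi$ is increasing. Fix an interior point $t_0$ of $J$. By Lemma 1 and continuity, we can fix the other variables and choose

- a compact interval $L$ with $t_0$ in its interior, and
- nonempty open sets $U\subseteq\mathcal X_\alpha$ and $\Omega\subseteq\mathcal X_\gamma$,

such that the range of $f(u,\cdot,w)$ contains $L$ for all $(u,w)\in U\times\Omega$.

For any base point $(u_0,w_0)\in U\times\Omega$, the continuous functions
$$a(u,w)=f(u,v,w)-f(u_0,v,w),\qquad b(w)=\theta(f(u_0,v,w))-\theta(f(u_0,v,w_0))$$
do not depend on $v$. If $f(u_0,v,w_0)=t$, then $f(u_0,v,w)$ equals $s_w(t):=\theta^{-1}(\theta(t)+b(w))$. Additivity of $\theta\circ f$ across $\beta\gamma$ now says that, for all $u$ and $w$,
$$\theta\big(s_w(t)+a(u,w)\big)-\theta\big(t+a(u,w_0)\big)\quad\text{does not depend on }t\in L.\tag{1}$$

*Step 1: for every $\varepsilon>0$, the function $\Delta(t)=\theta(t+\varepsilon)-\theta(t)$ is monotone on $L\cap(L-\varepsilon)$.*

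Suppose not. Then on some compact subinterval $K$, the maximum or the minimum $E$ of $\Delta$ is attained only at interior points. We treat a maximum; for a minimum, reverse the inequalities involving $E$. Let $t^-$ and $t^+$ be the first and last points of $K$ at which $\Delta=E$. Choose $\rho>0$ with $[t^--\rho,t^++\rho]\subseteq K$.

Fix $w_0\in\Omega$ and a value $v$. Take a nonempty connected open set $U'\subseteq U$ on which $f(\cdot,v,w_0)$ oscillates by less than $\rho$. Its image is a nondegenerate interval. Choose $u_0\in U'$ mapping to an interior point of it. Then $|a(u,w_0)|<\rho$ on $U'$, and $a(\cdot,w_0)$ takes both signs there. So there are $\eta\in(0,\rho)$ and an open neighborhood $\Omega'$ of $w_0$ such that, for all $w\in\Omega'$,
$$a(U',w)\supseteq[-\eta,\eta],\qquad |s_w(t^\pm)-t^\pm|<\eta/2.$$

Let $t$ be $t^-$ or $t^+$. Put $r_w=s_w(t)$ and $e_w=s_w(t+\varepsilon)-s_w(t)$. By the definition of $s_w$, we have $\theta(r_w+e_w)-\theta(r_w)=E$.

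Given $w,w'\in\Omega'$, choose $u\in U'$ with $a(u,w)=r_{w'}-r_w$. Comparing (1) at $t+\varepsilon$ and at $t$ gives
$$\theta(r_{w'}+e_w)-\theta(r_{w'})=\Delta\big(t+a(u,w_0)\big)\le E=\theta(r_{w'}+e_{w'})-\theta(r_{w'}).$$
Thus $e_w\le e_{w'}$. Exchanging $w$ and $w'$ shows that $e_w$ is constant, equal to $e_{w_0}=\varepsilon$. Hence $\Delta(s_w(t^\pm))=E$ for all $w\in\Omega'$.

By regularity, $b(w)\ne0$ for some $w\in\Omega'$. If $b(w)>0$, then $s_w(t^+)$ is a point of $K$ beyond $t^+$. If $b(w)<0$, then $s_w(t^-)$ is a point of $K$ before $t^-$. Both contradict the choice of $t^\pm$.

*Step 2: $\theta$ is convex or concave on $L$.*

The average $\varepsilon^{-1}\int_t^{t+\varepsilon}\theta$ has derivative $\Delta/\varepsilon$, so it is convex or concave. One of the two alternatives holds along a sequence $\varepsilon\to0$, and it passes to the limit $\theta$.

On the interior of $L$, therefore, $\theta$ has a finite, positive and monotone right derivative $\theta'_+$, and is differentiable outside a countable set. Put $P=\theta'_+\circ\theta^{-1}$ on the interior $Y$ of $\theta(L)$.

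*Step 3: $P''=kP'$ on $Y$.*

Fix any base point and any $w\in\mathcal X_\gamma$. By regularity there are $u_n$ such that $a_n=a(u_n,w_0)$ is nonzero, and both $a_n$ and $a'_n=a(u_n,w)$ tend to $0$. Along a subsequence, $(a_n,a_n')/(|a_n|+|a_n'|)$ tends to some $(c,c')\ne(0,0)$. By (1), the quantity
$$\big[\theta(s_w(t)+a_n')-\theta(s_w(t))\big]-\big[\theta(t+a_n)-\theta(t)\big]$$
does not depend on $t\in L$. Divide by $|a_n|+|a'_n|$ and pass to the limit. With $b=b(w)$, we find that $c'P(y+b)-cP(y)$ is constant almost everywhere on $Y\cap(Y-b)$. So $c'P'(\cdot+b)=cP'$ there, in the sense of distributions. As $w$ varies, $b$ fills a nondegenerate interval containing $0$.

If $P'=0$, there is nothing to prove. Otherwise take a test function $\chi$ on $Y$ with $\langle P',\chi\rangle\ne0$. The function $m(b)=\langle P'(\cdot+b),\chi\rangle$ is smooth near $0$. For small $b$ in our interval, $c'm(b)=cm(0)$. This forces $c'\neq0$, and so
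$$P'(\cdot+b)=\frac{m(b)}{m(0)}P'.$$
Differentiating at $b=0$, from one side if necessary, gives $P''=kP'$ with $k=m'(0)/m(0)$. Thus $P$ agrees almost everywhere with an analytic solution of this equation. Being monotone, it agrees with it everywhere.

It follows that $\theta'=P(\theta)>0$ near $t_0$, so $\theta$ is analytic there. Since $t_0$ was arbitrary, $\theta'\circ\theta^{-1}$ is analytic on the whole interior of $\theta(J)$. By the identity theorem, it satisfies $P''=kP'$ throughout, with one constant $k$. ■

### 6.3 Proof of Theorem 2 (triangle rule)

Since $\varphi\not\sim\psi$, the function $P$ of Lemma 2 is not constant. It therefore has exactly one of the following forms, with $\lambda,\mu,k\ne0$. In each case we integrate $d\varphi=d\psi/P(\psi)$.

- $P(y)=\lambda(y-p)$. Then $\varphi\sim\log|\psi-p|$, so $\psi$ is an exponential of $\varphi$.
- $P(y)=\lambda e^{ky}$. Then $\varphi\sim e^{-k\psi}$, so $\varphi$ is an exponential of $\psi$.
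- $P(y)=\mu+\lambda e^{ky}$. With $z=1+(\mu/\lambda)e^{-k\psi}$, we get $\varphi\sim\log|z|$ and $\psi\sim\log|z-1|$.

These identities extend by continuity to any endpoints of $J$, where $\varphi$ and $\psi$ are finite. Conversely, each of the three relations gives the corresponding form of $P$. The relations are therefore mutually exclusive.

It remains to find the color of $\alpha\gamma$. Fix the other variables arbitrarily, and fix $u_0$ and $w_0$.

*Case 1.* After rescaling, $f>0$, $\log f$ is additive across $\alpha\beta$, and $f$ is additive across $\beta\gamma$. So $f(u,v,w)=m(u,w)f(u_0,v,w)$. Choose $v,v'$ such that the difference $d=f(u_0,v,w)-f(u_0,v',w)$, which does not depend on $w$, is nonzero. Then
$$m(u,w)\,d=f(u,v,w)-f(u,v',w)$$
does not depend on $w$ either. Hence $m=m(u)$, and $\log f$ is additive across $\alpha\gamma$. Case 2 is symmetric.

*Case 3.* Replace $f$ by $z\circ f$. Both $f$ and $f-1$ have constant sign, so
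$$f(u,v,w)=m(u,w)f(u_0,v,w),\qquad f(u_0,v,w)-1=n(w)h(v),$$
with $m,n>0$ and $h(v)=f(u_0,v,w_0)-1$. Thus $f-1=mn(h+r)$, where $r=(m-1)/(mn)$ depends only on $(u,w)$.

Choose $v,v'$ with $h(v)\ne h(v')$. Since $\log|f-1|$ is additive across $\beta\gamma$, the ratio $(h(v)+r)/(h(v')+r)$ does not depend on $w$. This ratio determines $r$, so $r=r(u)$. Therefore
$$\frac f{f-1}=\frac{h(v)+1/n(w)}{h(v)+r(u)},$$
and $\log|f/(f-1)|$ is additive across $\alpha\gamma$. ■

### 6.4 Proof of Theorem 3 (factorization)

A *piece* is a connected component of the subgraph formed by the edges of one color.

**Part A: no two edges of $W$ with a common vertex have crossed colors.**

Call a piece of color $\psi$ *inner* if it has a vertex $\beta$ on an edge $\alpha\beta$ of a color $\varphi$ of which $\psi$ is an exponential. Let $B$ be the vertex set of such a piece.

If $\beta\gamma$ has color $\psi$, then $\gamma\ne\alpha$, and $\alpha\gamma$ has color $\varphi$ by Theorem 2. Repeating this along the piece shows:

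(∗) $\alpha\notin B$, and $\alpha$ is joined to all of $B$ in color $\varphi$.

Now let $\beta'\delta$ be any edge with $\beta'\in B$ and with a color $\chi\not\sim\psi$. We claim that $\chi\sim\varphi$.

Suppose first that $\chi$ is an exponential of $\psi$. We may take $\chi=\exp(k'e^{k\varphi})$, so that $d\chi/d\varphi=k\chi\log\chi$. Then $\chi\not\sim\varphi$, so $\delta\ne\alpha$. This contradicts Lemma 2 for the edges $\alpha\beta'$ and $\beta'\delta$.

Hence $\psi$ is an exponential of $\chi$. So $\varphi\sim\log|\psi-p|$ and $\chi\sim\log|\psi-p'|$ for some $p,p'$. If $p\ne p'$, these colors are crossed and meet at $\beta'$, which is excluded. This proves the claim.

Thus every edge that touches $B$ either belongs to the piece or has color $\varphi$. In the latter case (∗) applies to its other end. It follows that $B$ is a module, that $B\ne W$, and that all the edges inside $B$ have color $\psi$.

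Distinct inner pieces are vertex-disjoint, since otherwise each of their two colors would be an exponential of the other. Let $B_1,\dots,B_m$ be their vertex sets, and call the remaining edges of $W$ *outer*.

Two outer edges with a common vertex have the same color, since otherwise one of them would lie in an inner piece. By (∗), each inner edge can be bypassed by two outer edges. So the outer edges connect $W$ and have a single color $\varphi$. The edges inside $B_i$ then have color $e^{k_i\varphi}$.

The first formula of (S) is now Theorem 0. For the second, note that all pairs between $B_i$ and $V\setminus(B_i\cup\mathcal N(B_i))$ are edges of color $\varphi$. So
$$\varphi\circ f=h(x_{B_i\cup\mathcal N(B_i)})+h_i(x_{V\setminus B_i}).$$
The function $g_i=e^{k_ih}=e^{-k_ih_i}\,e^{k_i\varphi\circ f}$ is additive across the edges inside $B_i$. It is therefore a clique sum of the required kind, and (S) holds.

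**Part B: two crossed colors meet. We determine all the colors in $W$.**

Fix a scale $z$ exhibiting the crossing, and view $z(J)$ as an arc of the projective line. For points $p,q$ outside this arc, put
$$\ell_{pq}=\log\Big|\frac{z-p}{z-q}\Big|\ \ (p\ne q),\qquad \ell_{pp}=\frac1{z-p},\qquad \ell_{p\infty}=\log|z-p|,\qquad \ell_{\infty\infty}=z.$$
The derivative $dz/d\ell_{pq}$ is proportional to $(z-p)(z-q)$, where factors containing $\infty$ are omitted. Hence distinct unordered pairs $p,q$ give distinct colors. These colors are unchanged if one Möbius transformation is applied to $z$, $p$ and $q$.

Moving $p$ to $\infty$, we obtain the following rule from Theorem 2. It includes the cases $q=p$ and $r=p$.

(T) If $\alpha\beta$ has color $\ell_{pq}$ and $\beta\gamma$ has color $\ell_{pr}$, with $q\ne r$, then $\alpha\gamma$ is an edge of color $\ell_{qr}$.

A *crossed triangle* consists of three vertices $\beta_1,\beta_2,\beta_3$ and three distinct points $p_1,p_2,p_3$, such that $\beta_i\beta_j$ has color $\ell_{p_ip_j}$. By Theorem 2, $W$ contains one.

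**Lemma 3.** *If a vertex $\alpha$ outside a crossed triangle is joined to $\beta_1$, then the color of $\alpha\beta_1$ is either $\ell_{p_1q}$ for some $q$, or $\ell_{p_2p_3}$.*

**Proof.** Normalize $(p_1,p_2,p_3)=(\infty,0,1)$. Let $\chi$ be the color of $\alpha\beta_1$, and regard $\xi=dz/d\chi$ as a function of $z$. Lemma 2, applied to $\alpha\beta_1$ and $\beta_1\beta_2$, gives
$$\xi=z(\mu+\lambda|z|^k)\quad(k\neq0)\qquad\text{or}\qquad \xi=z(\mu+\lambda\log|z|)\quad(k=0).$$
In both cases $\xi''=c|z|^{k-1}$ for a constant $c$. The edge $\beta_1\beta_3$ gives the same expressions in $z-1$, with other constants. So also $\xi''=c'|z-1|^{k'-1}$.

If $\xi''=0$, then $\chi\sim\ell_{\infty q}$, where $q$ is the zero of $\xi$, or $\infty$ if $\xi$ is constant. The point $q$ lies outside $z(J)$ because $\chi$ is finite.

Otherwise, comparing logarithmic derivatives of $\xi''$ gives $k=k'=1$. Then $\xi$ is a quadratic polynomial that vanishes at $0$ and $1$, and $\chi\sim\ell_{01}$. ■

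Relative to a crossed triangle, we say that a vertex $\alpha$

- has *label* $q$ if $\alpha\beta_i$ is an edge of color $\ell_{qp_i}$ whenever $p_i\ne q$;
- is *opposite* if $\alpha\beta_i$ is an edge of color $\ell_{p_jp_k}$ whenever $\{i,j,k\}=\{1,2,3\}$.

Thus $\beta_i$ has label $p_i$. Since distinct pairs give distinct colors, a vertex has at most one label, and no labeled vertex is opposite. By (T), the first alternative of Lemma 3 gives $\alpha$ the label $q$, and the second makes it opposite. We draw two consequences.

(a) A vertex outside a crossed triangle that is joined to one of its vertices is labeled or opposite. In particular, it is joined to at least two of them.

(b) If $\alpha$ has label $p_i$ and is joined to $\beta_i$, then $\alpha\beta_i$ has color $\ell_{p_ip_i}$.

Now fix one crossed triangle in $W$. Any labeled or opposite vertex $\alpha$ forms a crossed triangle with two of the $\beta_i$. Apply (a) to this new triangle. It shows that any vertex joined to $\alpha$ is one of the $\beta_i$ or is joined to one of them, and so is itself labeled or opposite. Since $W$ is connected, every vertex of $W$ is labeled or opposite.

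Let $\alpha\neq\alpha'$ have labels $q$ and $q'$. If $q\ne q'$, choose $p_i\notin\{q,q'\}$. Rule (T) at $\beta_i$ shows that $\alpha\alpha'$ is an edge of color $\ell_{qq'}$. If $q=q'$ and $\alpha\alpha'$ is an edge, choose two points $p_j,p_k\ne q$. Then (b), applied to the triangle $\alpha,\beta_j,\beta_k$, shows that this edge has color $\ell_{qq}$.

If there is no opposite vertex, we group the vertices by label and obtain the coloring of (M). The complement of $z(J)$ is an arc with at least three points, so it is infinite. A Möbius change of $z$ therefore makes all the labels finite.

Suppose there is an opposite vertex $\beta_4$. No vertex $\alpha$ can have a label $q\notin\{p_1,p_2,p_3\}$. Indeed, the color $\ell_{p_2p_3}$ of $\beta_4\beta_1$ would contradict Lemma 3 for the triangle $\beta_1,\beta_2,\alpha$.

Let $B_i$ be the set of vertices with label $p_i$, and let $B_4$ be the set of opposite vertices. For $\{i,j,k\}=\{1,2,3\}$, rule (T) at $\beta_j$ shows that all pairs between $B_i$ and $B_4$ are edges of color $\ell_{p_jp_k}$. With $(p_1,p_2,p_3)=(\infty,0,1)$, this is the coloring of the cross-ratio example.

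No block contains an edge $\alpha\alpha'$. To see this, pick one vertex from each of the other three blocks. Any two of them form a crossed triangle with $\alpha$, and in these three triangles $\alpha$ is assigned three different points. By (b), $\alpha\alpha'$ would have three different colors. We have obtained the coloring of (X).

**Part C: the formulas (M) and (X).**

Replace $f$ by $z\circ f$, and fix a base configuration $x^0$ of $W$. Let $f_0$ be the value of $f$ at $x^0$. Let $f_i(x_{B_i})$ be its value when only block $i$ is changed. These are continuous functions of the parameters $x_Z$ as well, which we now hold fixed. We write $x^i$ and $x^{ij}$ for $x$ with the indicated blocks reset to $x^0$.

*The mean.* Put
$$d_i=\frac{f_0-p_i}{f_i-p_i}-1,\qquad N=f_0+\sum p_id_i,\qquad D=1+\sum d_i,\qquad \Lambda_i=N-p_iD.$$
Note that $\Lambda_i$ does not involve block $i$. We show that $D\ne0$ and $f=N/D$, by induction on the number of blocks in which $x$ differs from $x^0$. For at most one block, this is the definition of $d_i$.

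Suppose that $x$ differs from $x^0$ in blocks $i\ne j$, and possibly in others. By induction, $\Lambda_i(x)=\Lambda_i(x^i)$ and $\Lambda_j(x)=\Lambda_j(x^j)$ are nonzero. Consider the identity
$$R(x)R(x^{ij})=R(x^i)R(x^j).\tag{2}$$
It holds for $R=\Lambda_i/\Lambda_j$, by the form of this function. It holds for $R=(f-p_i)/(f-p_j)$, by Theorem 0 and the color of the edges between $B_i$ and $B_j$. The two functions agree at $x^i,x^j,x^{ij}$, so they agree at $x$. Their common value is not $1$. Hence $(p_j-p_i)D=\Lambda_i-\Lambda_j\ne0$, and $f=N/D$ at $x$.

Now put $\omega_1=(f_0-p_2)/(p_1-p_2)$, $\omega_2=1-\omega_1$, and $\omega_i=0$ for $i>2$. With $g_i=\omega_i+d_i$, we have $N=\sum p_ig_i$ and $D=\sum g_i$. The edges inside $B_i$ have color $1/(z-p_i)$, so $g_i$ is additive across them. It is therefore a clique sum, and (M) holds.

*The cross-ratio.* The quadruple $(f_0,1,0,\infty)$ has cross-ratio $f_0$. Let $g_i(x_{B_i})$ be the unique point that gives the cross-ratio $f_i$ when it replaces the $i$-th entry. We show by the same induction that the four points $g_i$ are distinct and have cross-ratio $f$.

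Suppose that $x$ differs from $x^0$ in blocks $i\ne j$. By induction, all pairs of the four points other than $g_i,g_j$ are distinct. So their cross-ratio $c$ is defined as a point of the projective line.

Let $\rho$ be the one of the maps $z$, $1-z$, $z/(z-1)$ for which $\log|\rho|$ is the color between $B_i$ and $B_j$. In homogeneous coordinates, $\rho(c)$ is a quotient of products of nonzero $2\times2$ determinants, none of which involves both $g_i$ and $g_j$. So $\rho(c)$ satisfies (2), and so does $\rho(f)$. Hence $c=f$ at $x$. Since $f\notin\{0,1,\infty\}$, we also have $g_i\ne g_j$. Thus (X) holds.

**Part D: the converse.**

In (S), the independences on the scale $\varphi$ follow from Theorem 0. Those inside $B_i$ follow from $e^{k_i\varphi\circ f}=e^{k_ih_i}g_i$. In (M) and (X), the independences between blocks follow from the identities of Section 3.2. Inside a block of (M), use
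$$\frac1{z\circ f-p_i}=\frac{\sum_k g_k}{\sum_k(p_k-p_i)g_k},$$
whose denominator does not involve $B_i$. ■

### 6.5 Proof of Corollaries 1 and 2

*Corollary 1.* If $\mathcal G_f$ is complete, any scale will do. Otherwise let $W$ be a component of $\mathcal H_f$ that has an edge. It is a module and not a clique, so $W=V$.

In cases (M) and (X), $B_1\cup B_2$ would be a proper module that is not a clique. In case (S) with $m\ge1$, the same would be true of $B_1$. Only (S) with $m=0$ remains. ■

*Corollary 2.* Edges in two different components of $\mathcal H_f$ would be the diagonals of an induced four-cycle of $\mathcal G_f$. The same is true of an edge inside $B_i$ together with an edge inside $\mathcal N(B_i)$. So only one component has edges, and each $\mathcal N(B_i)$ is a clique.

If $\mathcal N(B_i)$ met $B_j$, it would contain $B_j$, because $B_i$ and $B_j$ are disjoint modules. This is impossible, since $B_j$ is not a clique. So $g_i$ involves no $B_j$ with $j\neq i$.

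It follows that $g_0=\varphi\circ f-\sum k_i^{-1}\log g_i$ involves none of the $B_j$. An edge that lies inside no $B_i$ has color $\varphi$, and no $g_i$ involves both of its ends. Hence $g_0$ is additive across all such edges, and is a clique sum.

The same two observations about the variables of the $g_i$ show that every function of the stated form has the listed independences. ■

### 6.6 Proof of Theorems 4 and 5

*Theorem 4, sufficiency.* Let $f$ satisfy $\Sigma$. The pairs covered by one member of $\Sigma$ are edges of a single piece. So a set $T$ is closed whenever it contains the vertices of every piece that has an edge inside $T$.

Suppose that two edges with a common vertex have different colors. We show that some closed set contains one of them and not the other.

- In case (S), one edge lies inside some $B_i$ and the other leaves $B_i$. The set $B_i$ is closed.
- In cases (M) and (X), every union of one or two blocks is closed. Let the edges be $\alpha\beta$ and $\beta\gamma$. Their colors differ, so $\alpha$ and $\gamma$ lie in different blocks. We may assume that $\alpha$ is not in the block of $\beta$. The union of the blocks of $\beta$ and $\gamma$ then contains $\beta\gamma$ and omits $\alpha$.

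Consequently, edges that have a common vertex and the same hull have the same color. Under the condition of the theorem, all the pairs in $A\times B$ are therefore edges of one color. Theorem 1 gives $I_f(A,B|C)$.

*Theorem 4, necessity.* Suppose that a pair $\alpha\beta$ in $A\times B$ is not covered. On $\mathbb R^V$, let
$$f=(x_\alpha-x_\beta)^2+\sum_{\gamma\ne\alpha,\beta}x_\gamma.$$
This function is regular and satisfies $\Sigma$ on the identity scale. Take $x_\alpha,x_\beta\in\{0,1\}$, and set the other variables to $0$. A scale $\varphi$ for $\alpha\beta$ would then give $2\varphi(0)=2\varphi(1)$, which is impossible. So $I_f(A,B|C)$ fails.

Suppose instead that two pairs in $A\times B$ have different hulls. Then some closed set $T$ contains one of them and not the other. On $(0,\infty)^V$, let
$$f=\log\sum_{\gamma\in T}x_\gamma+\sum_{\gamma\notin T}x_\gamma.$$
This function is regular. If both sides of a member of $\Sigma$ meet $T$, then both lie in $T$, and the statement holds on the scale $e^f$. Every other member holds on the identity scale. Our two pairs have these two different colors, so $I_f(A,B|C)$ fails.

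Finally, a hull is computed by repeatedly adding both sides of any statement that violates closedness. This takes at most $|V|$ passes through $\Sigma$. ■

*Theorem 5.* Let $V=\mathbb Z/n$ with $n\ge\max(5,k+2)$. Let $\sigma_i$ be the statement that $\{i\}$ is independent of $\{i-1,i+1\}$ given the other variables. Let $\Sigma$ consist of the following statements and their symmetric forms:

- all statements with an empty side;
- the pairwise statements for the pairs $\{i,i+1\}$;
- the statements $\sigma_1,\dots,\sigma_{n-1}$.

By Theorem 1, $\Sigma$ forces all the edges of the cycle to have the same color. So it implies $\sigma_0$, which is not in $\Sigma$. By Theorem 4, its only consequences outside $\Sigma$ are $\sigma_0$ and its symmetric form.

Any $k$ members of $\Sigma$ omit both forms of some $\sigma_j$ with $j\ne0$. The vertices $0$ and $j$ cut the cycle into two paths, and at least one of these has an interior vertex. Let $T$ be the vertex set of the other path. Then $T$ is closed for the $k$ chosen statements, and it contains exactly one of the two edges at $0$. By Theorem 4, these statements do not imply $\sigma_0$.

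Thus $\Sigma$ is closed under every sound rule with at most $k$ premises, but it is not closed under implication. ■
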